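\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[A direct bound for majority rule]{A direct proof of the Mossel--Steel bound for majority rule on Yule trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Majority rule guesses the state at the root of a phylogenetic tree by a vote of its leaves. Mossel and Steel showed that, for a symmetric 2-state character on a Yule tree, this vote remains informative whenever the speciation rate is more than four times the substitution rate, and they stated an explicit lower bound on its accuracy at every time. We give a short proof of that bound. In place of the second moment method, coupling and reflection, we write the accuracy as one integral and bound it using one elementary lemma about a pair of differential equations. The argument gives the full stated bound, which the original argument misses by a factor of two in the limiting advantage over guessing.
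\end{abstract}

\maketitle

\section{Introduction}

Suppose that a character with states $+1$ and $-1$ starts in a uniformly random state at the root of a tree, and switches state at rate $m>0$ along each edge. We see the states at the leaves and wish to recover the state at the root. A standard setting for comparing methods is the Yule tree, which starts from one lineage and grows for time $t$, each lineage splitting in two at rate $\lambda$.

For large $t$, the outcome depends on the ratio $\lambda/m$. Below $4$, every method is asymptotically as poor as a coin toss \cite{gas2}, and maximum parsimony is just as poor below $6$ \cite{gas}. \emph{Majority rule} returns the commoner state among the leaves, tossing a coin if there is a tie. Let $M_t$ be the probability that it is correct. The main theorem of Mossel and Steel \cite[Theorem 4.2]{ms} says that if $r=\lambda-4m>0$, then
\begin{equation}\label{goal}
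2M_t-1\ \geq\ \frac{1-4m/\lambda}{1-4me^{-rt}/\lambda}\qquad\text{for all }t\geq0.
\end{equation}

Their argument has three stages. They compute the second moment of the sum $S_t$ of the leaf states, turn it into a bound on a total variation distance by coupling and the Paley--Zygmund inequality, and identify that distance with $2M_t-1$ by a reflection principle. In this note we estimate $2M_t-1$ itself, so none of these stages is needed. We condition once, on the first event in the tree, and the rest is calculus.

The direct approach also settles the constant in (\ref{goal}). A split creates two ordered pairs of sister leaves, but Eqn.~(6) of \cite{ms} counts only one (we refer to the arXiv version throughout). With this corrected, Proposition 2.1 there reads
\[
\EE[S_t^2]/\EE[S_t]^2=e^{-rt}+2\lambda(1-e^{-rt})/r,
\]
which for $m=0$ is the value $2-e^{-\lambda t}$ given by the geometric distribution. That argument therefore locates the transition at $4$, but as $t\to\infty$ it yields only half of the right side of (\ref{goal}). We prove (\ref{goal}) as stated.

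Later work on majority rule has treated random recursive trees, where states change only at births \cite{add}; a recent simplification there uses martingales and Chebyshev's inequality \cite{kar}. Closer to our method are the differential equations used for parsimony in \cite{gas}, and for transforms of limit laws of P\'olya urns and the elephant random walk in \cite{cha,gue}. Formula (\ref{inv}) below is a lattice form of the inversion formula of Gil-Pelaez \cite{gil}, and the last step of Lemma~\ref{key} is the classical comparison argument for cooperative systems (see \cite{smi}). We prove both where they are used.

\subsection{Preliminaries}

Both sides of (\ref{goal}) depend only on $m/\lambda$ and $\lambda t$, so we choose the unit of time to make $\lambda=1$. Put
\[
a=1-2m,\qquad r=1-4m.
\]
By symmetry we may take the root state to be $+1$. Then $M_t=\PP[S_t>0]+\frac12\PP[S_t=0]$, that is, $2M_t-1=\EE[\sgn S_t]$. The number of leaves is geometrically distributed and bounds $|S_t|$, so $S_t$ has finite moments.

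For $0<u<\pi$, let
\[
x=\EE[1-\cos uS_t],\qquad y=\EE[\sin uS_t],\qquad v=\tan(u/2).
\]
We regard $x$ and $y$ as functions of $t\geq0$ and $v>0$. A prime denotes $\partial/\partial t$, and a subscript $v$ denotes $\partial/\partial v$.

For an integer $n\geq1$, telescoping gives
\[
\sin(nu)\cot(u/2)=\sum_{j=1}^n\bigl(\cos ju+\cos(j-1)u\bigr).
\]
So, for every integer $n$, the left side is at most $2|n|$ in absolute value, and its integral over $(0,\pi)$ is $\pi\sgn n$. Setting $n=S_t$ and taking expectations, we obtain:
\begin{equation}\label{inv}
2M_t-1=\frac1\pi\int_0^\pi y\cot(u/2)\,du=\frac2\pi\int_0^\infty\frac{y\,dv}{v(1+v^2)}.
\end{equation}

\section{Characteristic function calculation}

Let $\varphi=\EE[e^{iuS_t}]=1-x+iy$, and condition on the first event on the initial lineage. A split (rate $1$) produces the sum of two independent copies of the process, and a substitution (rate $m$) produces the negative of one copy. Hence
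\[
\varphi'=(\varphi^2-\varphi)+m(\overline{\varphi}-\varphi),
\]
or, in real and imaginary parts,
\begin{equation}\label{xy}
x'=x-x^2+y^2,\qquad y'=(a-2x)y.
\end{equation}
The initial values are $x=1-\cos u$ and $y=\sin u$. By smooth dependence on initial values, $x$ and $y$ are smooth in $(t,v)$. Since $0\leq x\leq2$, the second equation gives $y\geq e^{(a-4)t}\sin u>0$. We may therefore define
\[
p=\frac xy\geq0,\qquad q=y(1+p^2)>0.
\]
For fixed $t$ we have $x\leq u^2\EE[S_t^2]/2$, so $p\to0$ as $v\to0$. From (\ref{xy}),
\[
p'=\frac{(1-a)x+x^2+y^2}{y}=2mp+q,\qquad
\frac{q'}q=a-2x+\frac{2p(2mp+q)}{1+p^2}.
\]
The term $-2x$ cancels, because $pq/(1+p^2)=py=x$. We have shown:

\begin{proposition}\label{system}
Let $g=4mp^2/(1+p^2)$. Then
\[
p'=2mp+q,\qquad (\log q)'=a+g,
\]
with $p=v$ and $q=2v$ at $t=0$.
\end{proposition}

\section{Bounds on $p$ and its derivative}

If the term $g$ were absent, this system would be linear, with solution $q=2ve^{at}$ and $p=kq=Rv$, where
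\[
k=\frac12e^{-rt}+\int_0^te^{-rs}\,ds,\qquad R=2ke^{at}.
\]
Indeed $k(0)=\frac12$, $R(0)=1$ and, since $a-r=2m$,
\begin{equation}\label{kR}
k'=1-rk=(1-r/2)e^{-rt}>0,\qquad R'=2mR+2e^{at}.
\end{equation}
The linear solution satisfies $p=Rv$ and $vp_v=kq$. For the true solution, both identities survive as inequalities.

\begin{lemma}\label{key}
For all $t\geq0$ and $v>0$:
\[
p\geq Rv\qquad\text{and}\qquad vp_v\leq kq.
\]
\end{lemma}

\begin{proof}
Fix $v$. As $g\geq0$, we have $q\geq2ve^{at}$, so $(p-Rv)'\geq2m(p-Rv)$. Since $p-Rv$ starts at $0$, the first inequality follows.

For the second, put
\[
A=kq-vp_v,\qquad B=1+kg-v(\log q)_v.
\]
Let $h=dg/dp=8mp/(1+p^2)^2\geq0$. By Proposition~\ref{system} and (\ref{kR}),
\begin{align*}
A'&=(1-rk)q+k(a+g)q-2mvp_v-vq_v=2mA+qB,\\
B'&=k'g+kh(2mp+q)-hvp_v\ \geq\ hA.
\end{align*}
At $t=0$ we have $A=0$ and $B=g/2>0$. For as long as $B$ is positive, the first line keeps $A\geq0$, and the second line then makes $B$ nondecreasing. So $B$ can have no first zero, and $A\geq0$ for all $t$.
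\end{proof}

\section{The accuracy of majority rule}

It remains to insert the two inequalities into (\ref{inv}).

\begin{theorem}
Consider a symmetric 2-state character with substitution rate $m$ on a Yule tree with speciation rate $\lambda$. Suppose that $\lambda/m>4$, and let $r=\lambda-4m$. At every time $t\geq0$, majority rule returns the true root state with probability
\[
M_t\geq\frac12+\frac12\left(\frac{1-4m/\lambda}{1-4me^{-rt}/\lambda}\right).
\]
The fraction in parentheses equals $1$ at $t=0$ and decreases strictly to the limit $1-4m/\lambda$. Consequently, for every finite $t\geq0$,
\[
M_t>\frac12+\frac12\left(1-\frac{4m}\lambda\right).
\]
\end{theorem}

\begin{proof}
Take $\lambda=1$ and fix $t$. By Lemma~\ref{key}, the last integrand in (\ref{inv}) satisfies
\[
\frac{y}{v(1+v^2)}=\frac{q/v}{(1+p^2)(1+v^2)}
\geq\frac{q/v}{(1+p^2)(1+p^2/R^2)}
\geq\frac{p_v/k}{(1+p^2)(1+p^2/R^2)}.
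\]
We have seen that $p\to0$ as $v\to0$, and $p\geq Rv\to\infty$ as $v\to\infty$. The fundamental theorem of calculus now gives
\[
2M_t-1\geq\frac2{\pi k}\int_0^\infty\frac{dp}{(1+p^2)(1+p^2/R^2)}
=\frac1k\cdot\frac{R}{R+1}=\frac1{k+\frac12e^{-at}}.
\]
Finally, since $a>r>0$,
\[
k+\tfrac12e^{-at}\leq e^{-rt}+\frac{1-e^{-rt}}r=\frac{1-4me^{-rt}}{1-4m}.
\]
This proves the first bound. The other assertions hold because $e^{-rt}$ decreases strictly from $1$ to $0$.
\end{proof}

\begin{remark}
The same equations give the other side of the transition: $M_t\to\frac12$ whenever $\lambda\leq4m$ (for $\lambda<4m$ this is in \cite{gas2}). Take $\lambda=1$, and note that Lemma~\ref{key} did not use the sign of $r$. By (\ref{xy}) and the lemma, $(e^{at}/y)'=2pe^{at}\geq4vke^{2at}$. Since $\sin u\leq2v$, integration gives
\[
\frac{e^{at}}y\geq\frac1{2v}+4vJ,\qquad\text{where } J=\int_0^tk(s)e^{2as}\,ds.
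\]
So for $t>0$, Eqn.~(\ref{inv}) yields
\[
0\leq2M_t-1\leq\frac2\pi\int_0^\infty\frac{2e^{at}\,dv}{1+8Jv^2}=\bigl(2Je^{-2at}\bigr)^{-1/2}.
\]
If $r\leq0$, then $k(s)\geq s$, and so $Je^{-2at}\geq(t-1)e^{-2|a|}\to\infty$.
\end{remark}

\end{document}
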